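# Normalized Average-DICE: Stationary Distribution Correction at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-DICE (Che et al., 2025) learns a stationary density ratio by regressing on discounted products of importance sampling ratios. A regularizer pushes the total mass of its estimate towards one. We ask how much this single constraint can repair when the horizon is too long for importance sampling, and find that the answer depends on the regression loss. With the squared loss, the missing mass is filled with the behaviour distribution. Once the horizon is much longer than $\log K$, where $K$ is the number of trajectories, no correction remains. With the Poisson loss, the estimator is consistent uniformly over all discount factors and trajectory lengths, without truncation, clipping or a Bellman update. No other Bregman loss has this property. The guarantee needs only a bounded span and a bounded per-step KL divergence. When the two policies are separated and the ratios have bounded second moments, the same untuned estimator is minimax rate-optimal at every horizon. For a fixed MDP, its long-horizon error has order $1/\log K$ and a Cauchy limit.

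## 1 Introduction

Off-policy evaluation (OPE) estimates the performance of a target policy from trajectories collected under a behaviour policy. Importance sampling (IS) does so without a model, but its products of ratios degenerate over time. The number of trajectories it needs is therefore generally exponential in the horizon (Guo et al., 2017; Liu et al., 2018).

Average-DICE uses these products as regression labels for the state density ratio. Its loss includes a *distribution regularizer*, which asks the corrected distribution to have mass one. The consistency and unbiasedness results of Che et al. (2025) make no use of this term. Yet their ablation finds that, without it, the model fails to learn on all but one task. This leads to our question: can fixing one scalar, the total mass, repair IS products at arbitrarily long horizons?

We show that it can, provided the mass is restored in the right way. Let $\kappa$ be the average per-step KL divergence between the policies. The observed weights carry their full mass until about time $\log K/\kappa$, and almost none afterwards. For large $K$, the target chain has averaged out long before that time. The raw estimate thus has the right shape and the wrong mass. The squared loss restores the mass by adding a constant to the ratio, which destroys the shape. The Poisson loss multiplies by a constant, which preserves it.

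Our contributions are as follows.

1. We bound the error of the normalized estimator uniformly over discount factors, trajectory lengths and state spaces (Theorem 4.2).
2. We determine the minimax rate at every horizon over a bounded-span class, and show that this estimator attains it (Theorem 4.3).
3. We compute the long-horizon limit of the original regularizer, and prove that only the Poisson loss avoids its bias (Proposition 5.2 and Theorem 5.3).
4. We find the limiting law of the error as the horizon grows (Theorem 5.4).

## 2 Background

**Markov Decision Process.** We consider a finite MDP with states $\mathcal S$, initial distribution $\nu$, target policy $\pi$ and behaviour policy $\mu$. A termination state is treated as absorbing. We write $P$ for the state transition matrix under $\pi$. Assumptions are imposed only at states reachable under $\pi$. For a measure $d$ and a scalar or vector function $f$, let $d(f)=\sum_s d(s)f(s)$. The norm $\|\cdot\|$ is Euclidean.

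**Off-Policy Evaluation.** We assume $\mu(a|s)>0$ whenever $\pi(a|s)>0$. Let $\rho=\pi/\mu$ and $W_t=\prod_{j<t}\rho(A_j|S_j)$. Then $\mathbb E_\mu[W_t\Psi]=\mathbb E_\pi[\Psi]$ for every function $\Psi$ of $(S_0,A_0,\dots,S_t)$. Unmarked probabilities and expectations are under $\mu$.

The dataset $\mathcal D$ holds $K\ge2$ independent trajectories of length $T\le\infty$. For $\gamma\in(0,1]$, put
$$g_t=\gamma^t\mathbb 1[t<T],\qquad G=\sum_{t\ge0}g_t,\qquad d_*(s)=\frac1G\sum_{t\ge0}g_t\,\mathbb P_\pi(S_t=s).$$
Any pair $(\gamma,T)$ with $G<\infty$ is allowed, and we call $G$ the horizon. For $T=\infty$, $d_*$ is the discounted stationary distribution. The policy value is $d_*(f)$, with $f$ the expected one-step reward under $\pi$.

**Average-DICE.** Step $t$ of trajectory $i$ receives the label $y_t^i=g_tW_t^i$. Define
$$\hat d_{\rm raw}(s)=\frac1{KG}\sum_{i,t}y_t^i\mathbb 1[S_t^i=s],\qquad X=\sum_{i,t}y_t^i,\qquad \hat m=\frac X{KG}.$$
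The measure $\hat d_{\rm raw}$ is unbiased for $d_*$, and $\hat m$ is its mass. For finite $T$, let $\hat d_\mu$ be the empirical state distribution. The Average-DICE corrector is $c_{\mathcal D}=\hat d_{\rm raw}/\hat d_\mu$, the average at each state of the scaled labels $\tilde y=(T/G)y$. Che et al. use $1-\gamma$ in place of $1/G$, which differs by the factor $1-\gamma^T$.

## 3 Related Works

Chatterjee and Diaconis (2018) show that IS needs about $e^{\rm KL}$ samples when the log-weight concentrates. Ben Arous et al. (2005) analyse the corresponding transition for sums of random exponentials. Our cutoff time $\log K/\kappa$ is an instance of it. Exponential horizon dependence of ordinary, per-decision and weighted IS is studied by Guo et al. (2017) and Liu et al. (2018, 2020).

Known remedies change the products. Marginalized methods replace them with a recursion, and need a small state space or a suitable function class (Xie et al., 2019; van der Laan and Kallus, 2026). Hu and Wager (2023) cut them at a tuned length, and obtain minimax polynomial rates under bounded ratios and geometric mixing. We keep the full products, and our consistency theorem needs neither of those two assumptions. Our long-horizon rate is logarithmic. This is optimal under a span bound, but tuned truncation is faster when the chain mixes geometrically.

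The normalized formula itself is old: it is the weighted per-decision estimator of Precup et al. (2000). Thomas (2015) observed that it is inconsistent for the unnormalized return, and proposed normalizing each time step separately. Section 6 shows that this now-standard variant is not uniformly consistent. Mass-constrained log-likelihood fitting of ratios goes back to Sugiyama et al. (2008). Zhang et al. (2020) compare a mass penalty with self-normalization in a Bellman-based objective.

The closest phenomenon we know is in dynamically weighted Markov chain Monte Carlo, where weighted averages converge in probability although the weights have infinite mean (Liu et al., 2001). Our limit theorem uses the renewal method of Kesten (1973) and Goldie (1991). We know of no earlier finite-sample guarantee, uniform in the horizon, for untruncated IS products.

## 4 Normalized Distribution Corrector

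We study the estimator that divides all labels by one common sum:
$$\hat d(f)=\frac{\hat d_{\rm raw}(f)}{\hat m}=\frac{\sum_{i,t}y_t^i f(S_t^i)}{\sum_{i,t}y_t^i}.\tag{1}$$
It has no tuning parameter. We make one assumption on the dynamics.

**Assumption 4.1 (Bounded span).** There are $\bar f$ and $\tau>0$ such that $\big\|\sum_{t<n}(P^tf(s)-\bar f)\big\|\le\tau$ for all $n\ge1$ and all $s$.

This is the usual span condition of average-reward learning. It holds if $f-\bar f=h-Ph$ and the range of $h$ has diameter at most $\tau$. Every irreducible chain satisfies it for some $\tau$. If $\|f\|\le1$ and the mixing time is $t_{\rm mix}$, one may take $\tau=4t_{\rm mix}$.

Below, $c_0$ is an absolute constant. The proofs in Appendix A give $c_0=500$, which we have not optimized.

**Theorem 4.2 (Uniform Consistency).** *Given*

- *a function $f$ satisfying Assumption 4.1, and*
- *policies with $\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu(\cdot|s))\le D$ for all $s$, where $D\ge1$,*

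*we have, for every $(\gamma,T)$ and every $u>0$,*
$$\mathbb P\big(\|\hat d(f)-d_*(f)\|>\tau u\big)\le\frac{c_0}{u}\sqrt{\frac D{\log K}}.$$

Thus the number of trajectories needed for a given accuracy stays bounded as the horizon grows, even when the summed labels have infinite variance.

The square root is sharp for this estimator (Section 6). It arises when a large weight persists because the two policies agree for many steps. Excluding this gives an optimal rate. For $C\ge2$, define
$$L=\Big\lfloor\frac{\log K}{\log C}\Big\rfloor,\qquad \Gamma=\sum_{t\le L}g_t,\qquad N^2=\frac1K\sum_{t\le L}g_t^2C^t+g_{L+1}^2,\qquad r_K=\frac N\Gamma.$$

**Theorem 4.3 (Minimax Optimality).** *Fix $C\ge2$ and $0<\eta\le1/4$. Consider all instances with*

- *a function $f$ satisfying Assumption 4.1,*
- *overlap $\sum_a\pi(a|s)^2/\mu(a|s)\le C$ for all $s$, and*
- *separation $\sum_a\sqrt{\pi(a|s)\mu(a|s)}\le1-\eta$ for all $s$.*

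*For every $K$ and $(\gamma,T)$, the following hold.*

1. *On every instance and for all $u>0$,*
$$\mathbb P\big(\|\hat d(f)-d_*(f)\|>\tau u\big)\le \frac{c_0\,r_K}{\sqrt\eta\,u}.$$
2. *Every estimator has error at least $\tau r_K/48$, with probability at least $1/4$, on some instance.*

To read the rate, fix $C$ and take $T=\infty$ and $K\ge C$. For fixed $\gamma$, it is $K^{-1/2}$ if $\gamma^2C<1$ and $\sqrt{\log K/K}$ if $\gamma^2C=1$. Uniformly over $\gamma\in[\gamma_0,1)$, where $\gamma_0^2C>1$,
$$r_K\asymp\frac{1-\gamma}{K^{\log(1/\gamma)/\log C}-1}.$$
The right side tends to $\log C/\log K$ as $\gamma\uparrow1$. Estimator (1) attains all these rates without knowing $C$, $\eta$ or $\tau$.

## 5 Normalized Average-DICE Algorithm

We now identify which regression produces (1), and compare it with the original one. Here $T$ is finite.

### 5.1 Loss

Under mild regularity, the losses minimized by conditional means are the Bregman losses (Banerjee et al., 2005). Up to a term in $y$ alone, these are
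$$\ell_\Phi(y,w)=\Phi'(w)(w-y)-\Phi(w).$$
We take $\Phi\in C^2(0,\infty)$ with $\Phi''>0$. Let $\hat w$ be a tabular ratio model minimizing
$$\mathbb E_{\mathcal D}\big[\ell_\Phi(\tilde y,w(S))\big]+\Omega\big(\hat d_\mu(w)\big).\tag{2}$$
Here $\mathbb E_{\mathcal D}$ averages over the dataset, and $\Omega$ is any penalty or constraint on the mass, possibly data-dependent.

The loss of Che et al., without weight decay, has $\Phi(w)=w^2/2$ and $\Omega(m)=\lambda(m-1)^2/2$. In terms of their coefficient $\lambda_2$, we have $\lambda=\lambda_2(T/G)^2$. Setting the gradient to zero over real $w$ gives
$$\hat w\,\hat d_\mu=\hat d_{\rm raw}+\frac{\lambda}{1+\lambda}(1-\hat m)\,\hat d_\mu.\tag{3}$$

We propose the Poisson loss $w-y\log w$ with the constraint $\hat d_\mu(w)=1$, allowing $w=0$ at states whose labels all vanish. By Gibbs' inequality, its minimizer satisfies $\hat w\,\hat d_\mu=\hat d$.

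One can also keep least squares, drop the penalty, and divide the labels by their dataset mean. With features $\|\phi\|\le1$ and weight decay $\lambda_1>0$, this gives $\hat\theta=(\hat\Sigma+\lambda_1I)^{-1}\hat d(\phi)$, where $\hat\Sigma=\hat d_\mu(\phi\phi^\top)$. The corresponding fit to the true ratio is $\theta_*=(\mathbb E\hat\Sigma+\lambda_1I)^{-1}d_*(\phi)$. The resolvent identity yields
$$\|\hat\theta-\theta_*\|\le\lambda_1^{-1}\|\hat d(\phi)-d_*(\phi)\|+\lambda_1^{-2}\|\hat\Sigma-\mathbb E\hat\Sigma\|_F.$$
The last norm has mean at most $K^{-1/2}$. The upper bounds of Section 4, with $f=\phi$, therefore extend to linear function approximation.

### 5.2 Convergence Analysis

We fix the MDP and let the horizon grow with $K$. The proofs are in Appendix B.

**Assumption 5.1.** The matrix $P$ is irreducible and $\pi\ne\mu$.

The behaviour chain is then irreducible too. Let $d_\pi$ and $d_\mu$ be the undiscounted stationary distributions, and define
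$$\kappa=\sum_sd_\pi(s)\,\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu(\cdot|s))>0,\qquad t_K=\frac{\log K}{\kappa}.$$
The long-horizon regime is
$$K\to\infty,\qquad(1-\gamma)t_K\to x\in[0,\infty),\qquad(1-\gamma)T\to\infty.\tag{4}$$
In this regime $d_*\to d_\pi$.

**Proposition 5.2 (Missing Mass).** *Under Assumption 5.1 and (4), $\hat m\to1-e^{-x}$ and $\hat d\to d_\pi$ in probability. For any fixed $\lambda_2>0$, the squared-loss estimate (3) converges in probability to*
$$(1-e^{-x})\,d_\pi+e^{-x}\,d_\mu.$$

In particular, when the horizon is much longer than $\log K$, the original regularizer returns the behaviour distribution. A different penalty on the mass cannot fix this.

**Theorem 5.3 (Uniqueness of the Loss).** *The following are equivalent.*

1. *For every MDP satisfying Assumption 5.1, some penalties $\Omega$ make the minimizer of (2) converge in probability to $d_\pi/d_\mu$ under (4).*
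2. *The loss $\ell_\Phi$ is a positive multiple of the Poisson loss, up to a term in $y$ alone.*

For the exact error, fix a state $s_0$ and let $\sigma_0=\min\{t\ge1:S_t=s_0\}$. Call the ratios *non-lattice* if, under $\pi$ and starting from $s_0$, the law of $\log W_{\sigma_0}$ is not supported on any set $a\mathbb Z$.

**Theorem 5.4 (Cauchy Limit).** *Suppose Assumption 5.1 holds, the ratios are non-lattice, and $f$ is scalar. There is a Cauchy variable $Z$, whose location and scale do not depend on $x$, such that under (4),*
$$\frac{\log K}{\kappa}\big(\hat d(f)-d_*(f)\big)\ \Longrightarrow\ \frac{x}{e^x-1}\,Z.$$
*The factor equals one at $x=0$. The scale of $Z$ is positive unless $\sum_tW_t(f(S_t)-d_\pi(f))$ is almost surely constant when started from $s_0$. In particular, it is positive if $f$ is nonconstant and every action can lead from every state to every state.*

## 6 Examples

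We give two analytical examples and report no experiments.

**Per-step normalization fails.** Take two states and two actions with $S_{t+1}=A_t$. Let $\pi\ne\mu$ be state-independent with full support, and let $\nu=\pi$. Then $d_*=\pi$ at every horizon. The per-step estimator is
$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\frac{\sum_iW_t^if(S_t^i)}{\sum_iW_t^i}.$$
Fix $K$. For $i\ne j$, $\log W_t^i-\log W_t^j$ is a nondegenerate random walk, so its absolute value diverges in probability. One-step log-ratios are bounded. Hence the trajectory with the largest weight at time $t-1$ holds a share tending to one at time $t$. Its state at time $t$ has law $\mu$. So for every $K$, the estimator's mean tends to $\mu(f)$ as $\gamma\uparrow1$.

**The square root in Theorem 4.2 is needed.** In a *line MDP*, a state consists of a level and a sign, and $f$ is the sign. Trajectories start at level zero. The target always takes an action that advances one level, or stays at the last level, and draws a fresh sign. The other action terminates.

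Use fair signs, levels $0,\dots,2n$, $K=2^n$, $\gamma=1$ and $T=2n$. Let $\mu$ advance with probability $1/2$ below level $n$, and with probability one afterwards. Then $\tau=D=1$ are valid and $d_*(f)=0$.

With probability at least $1/e$, exactly one trajectory reaches level $n$, and its last $n$ labels equal $K$. The labels before time $n$ sum to at most $10Kn$ with probability at least $0.9$. So with probability at least $1/4$, both $X\le11Kn$ and $\sum (y_t^i)^2\ge K^2n$ hold. Given the labels, the numerator of (1) is a Rademacher sum. By the Paley–Zygmund inequality, its absolute value exceeds half its standard deviation with probability at least $3/16$. The error is therefore at least $1/(22\sqrt n)$ with probability at least $3/64$.

## 7 Conclusion

At long horizons, the distribution regularizer determines what Average-DICE estimates. Paired with the squared loss, it substitutes the behaviour distribution for the mass that IS has lost. Paired with the Poisson loss, it gives an estimator that is consistent at every horizon, and minimax rate-optimal under bounded span, overlap and separation. Our regression results cover tabular and linear models. Their analogues for neural networks trained by stochastic gradients remain open.

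## References

- Athreya, K., McDonald, D., and Ney, P. (1978). Limit theorems for semi-Markov processes and renewal theory for Markov chains. *Ann. Probab.* 6.
- Banerjee, A., Guo, X., and Wang, H. (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory* 51.
- Ben Arous, G., Bogachev, L., and Molchanov, S. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Relat. Fields* 132.
- Chatterjee, S., and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Che, F., Chan, B., Ma, C., and Mahmood, A. R. (2025). Average-DICE: Stationary distribution correction by regression. arXiv:2503.02125.
- Goldie, C. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.
- Guo, Z., Thomas, P., and Brunskill, E. (2017). Using options and covariance testing for long horizon off-policy policy evaluation. arXiv:1703.03453.
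- Hu, Y., and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* 51.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
- Liu, J. S., Liang, F., and Wong, W. H. (2001). A theory for dynamic weighting in Monte Carlo computation. *J. Amer. Statist. Assoc.* 96.
- Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. arXiv:1810.12429.
- Liu, Y., Bacon, P.-L., and Brunskill, E. (2020). Understanding the curse of horizon in off-policy evaluation via conditional importance sampling. arXiv:1910.06508.
- Precup, D., Sutton, R., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Sugiyama, M., et al. (2008). Direct importance estimation for covariate shift adaptation. *Ann. Inst. Statist. Math.* 60.
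- Thomas, P. (2015). *Safe Reinforcement Learning*. PhD thesis, University of Massachusetts Amherst.
- van der Laan, L., and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
- Xie, T., Ma, Y., and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. arXiv:1906.03393.
- Zhang, R., Dai, B., Li, L., and Schuurmans, D. (2020). GenDICE: Generalized offline estimation of stationary values. arXiv:2002.09072.

## Appendix A: Analysis of the Normalized Corrector

Write $J=d_*(f)$, so that
$$\hat d(f)-J=\frac1X\sum_{i,t}y_t^i\big(f(S_t^i)-J\big).\tag{5}$$
Assumption 4.1 with $n=1$ shows that this error has norm at most $2\tau$. We may thus assume $u\le2$ in both upper bounds. Let $\mathcal F_t$ be generated by all trajectories up to their states at time $t$, with $\mathcal F_{-1}$ trivial.

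### Proof of the Required Lemma

Fix $b\in[1,\infty]$. For one trajectory, define
$$\sigma=\inf\{t:y_t>b\},\qquad z_t=y_t\mathbb 1[t<\sigma],\qquad\alpha=\mathbb E[y_\sigma;\sigma<\infty]=\mathbb E_\pi[g_\sigma],$$
with $g_\infty=0$. The threshold $b$ is used only in the analysis.

**Lemma A.1.** *With probability at least $1-K\alpha/b$, we have $z_t^i=y_t^i$ for all $i,t$. Moreover,*
$$\sum_{i,t}z_t^i\big(f(S_t^i)-J\big)=M-R,\qquad M=\sum_{t\ge0}\Delta_t,$$
*where $\mathbb E\|R\|\le2\tau K\alpha$ and the $\Delta_t$ are martingale differences with*
$$\mathbb E\big[\|\Delta_t\|^2\mid\mathcal F_{t-1}\big]\le4\tau^2\sum_i\mathbb E\big[(z_t^i)^2\mid\mathcal F_{t-1}\big].$$

*Proof.* The first claim follows from $\mathbb P(\sigma<\infty)\le\alpha/b$ and a union bound.

Define $h_t=\sum_{j<T-t}\gamma^j(P^jf-J)$ for $t<T$, and $h_t=0$ otherwise. Then $\nu(h_0)=0$, and $h_t=f-J+\gamma Ph_{t+1}$ for $t<T$.

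By summation by parts, $\sum_{j<T-t}\gamma^j(P^jf-\bar f)$ is a convex combination of the partial sums in Assumption 4.1. Its norm is thus at most $\tau$. Taking $t=0$ and averaging over $\nu$ gives $\|J-\bar f\|\le\tau/G$. These two bounds give $\|h_t(s)\|\le2\tau$.

The recursion for $h_t$ and a change of measure yield
$$y_t(f(S_t)-J)=y_th_t(S_t)-\mathbb E[y_{t+1}h_{t+1}(S_{t+1})\mid\mathcal F_t].$$
Multiply by $\mathbb 1[t<\sigma]$, and note that $y_{t+1}\mathbb 1[t<\sigma]=z_{t+1}+y_{t+1}\mathbb 1[\sigma=t+1]$. Summing gives the decomposition with
$$\Delta_t=\sum_i\Big(z_t^ih_t(S_t^i)-\mathbb E[z_t^ih_t(S_t^i)\mid\mathcal F_{t-1}]\Big),$$
$$R=\sum_i\sum_{t\ge1}\mathbb E\big[y_t^ih_t(S_t^i)\mathbb 1[\sigma^i=t]\mid\mathcal F_{t-1}\big].$$
At $t=0$ we used $z_0=1$ and $\nu(h_0)=0$. All series converge absolutely in $L^1$, because $\sum_t\mathbb Ey_t=G$. The two bounds follow from $\|h_t\|\le2\tau$ and the conditional independence of the trajectories. ∎

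### Proof of the Uniform Consistency Theorem

Let $\epsilon=2D/\log K$. We prove the bound $272\sqrt\epsilon/u$, so we may assume $16\sqrt\epsilon\le u\le2$. Set
$$n=\Big\lfloor\frac1{2\epsilon}\Big\rfloor\ge\frac1{4\epsilon},\qquad\Gamma_0=\sum_{t<n}g_t,\qquad a_0=\frac{K\Gamma_0}4,\qquad b=\frac{u\sqrt\epsilon\,a_0}4.$$
Then $b\ge\epsilon K\ge2K/\log K\ge\max(\sqrt K,4)$.

**Bound the time to reach a large weight.** Let $\sigma'=\inf\{t:W_t>\sqrt K\}$ and $W=W_{\sigma'\wedge t}$. The KL bound gives $\mathbb E_\pi\log W\le tD$. Also, $\mathbb E_\pi\log^-W=\mathbb E_\mu[W\log^-W]\le1$. Markov's inequality for $\log^+W$ now gives
$$\mathbb P_\pi(\sigma'\le t)\le(t+1)\epsilon.\tag{6}$$
Since $y_t\le W_t$, we have $\sigma\ge\sigma'$. Therefore
$$\alpha\le\sum_t(g_t-g_{t+1})\,\mathbb P_\pi(\sigma'\le t)\le4\epsilon\sum_t(g_t-g_{t+1})\min(t+1,n)=4\epsilon\Gamma_0.$$
Thus $K\alpha\le16\epsilon a_0$. By Lemma A.1, some label exceeds $b$ with probability at most $64\sqrt\epsilon/u$. Likewise, $\|R\|>\tau ua_0/2$ with probability at most $64\epsilon/u$.

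**Bound the denominator.** Let $B=\sum_{t<n}y_t\mathbb 1[t<\sigma']$. By (6), $\mathbb EB\ge\Gamma_0/2$. Since $0\le B\le\Gamma_0\sqrt K$, its variance is at most $\Gamma_0\sqrt K\,\mathbb EB$. Chebyshev's inequality for the $K$ copies of $B$ gives
$$\mathbb P(X<a_0)\le8/\sqrt K\le16\sqrt\epsilon/u.$$

**Compare the martingale with the accumulated mass.** We use the weighting argument behind the Hájek–Rényi inequality. Define the predictable sequence $a_{t+1}=a_t+\sum_iz_t^i$, and the martingale $\widetilde M_t=\sum_{j\le t}\Delta_j/a_j$.

The process $z_t$ is a nonnegative supermartingale bounded by $b$. Hence $\mathbb E[\|\Delta_{t+1}\|^2\mid\mathcal F_t]\le4\tau^2b(a_{t+1}-a_t)$, and
$$\sup_t\mathbb E\|\widetilde M_t\|^2\le\frac{4\tau^2K}{a_0^2}+4\tau^2b\,\mathbb E\sum_t\frac{a_{t+1}-a_t}{a_{t+1}^2}\le\frac{8\tau^2b}{a_0}.$$
Here $K\le ba_0$, and the sum is at most $\sum_t(1/a_t-1/a_{t+1})\le1/a_0$. By Doob's inequality,
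$$\mathbb P\Big(\sup_t\|\widetilde M_t\|>\frac{\tau u}8\Big)\le\frac{512\,b}{a_0u^2}=\frac{128\sqrt\epsilon}u.$$
Summation by parts gives $\|M\|\le2(a_0+X)\sup_t\|\widetilde M_t\|$.

**Combine the bounds.** The four exceptional events have total probability at most $272\sqrt\epsilon/u$. Outside them, the sum in (5) equals $M-R$, and both terms have norm at most $\tau uX/2$. Finally, $272\sqrt2<500$. ∎

### Proof of the Minimax Upper Bound

We may assume $r_K/\sqrt\eta\le u\le2$. Take $b=\sqrt\eta\,uK\Gamma$, so that $b\ge KN\ge1$. Overlap gives $\mathbb Ey_t^2\le g_t^2C^t$. Splitting according to whether $\sigma\le L$,
$$\alpha\le\frac1b\sum_{t\le L}g_t^2C^t+g_{L+1}\le2N.$$
So some label exceeds $b$ with probability at most $2r_K/(\sqrt\eta u)$. Also, $\|R\|>\tau uK\Gamma/4$ with probability at most $16r_K/u$.

**Count visits to each weight scale.** The process $(y_t)_{t>L}$ is a nonnegative supermartingale with initial mean $g_{L+1}$. It enters an interval $(v/2,v]$ with probability at most $2g_{L+1}/v$.

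Separation gives $\mathbb E[\sqrt{y_{t+1}}\mid\mathcal F_t]\le(1-\eta)\sqrt{y_t}$. Hence, $j$ steps after the first entrance, the process is in the interval with conditional probability at most $\sqrt2(1-\eta)^j$. Summing over $j\ge0$ and $v=b,b/2,b/4,\dots$ gives
$$\sum_{t>L}\mathbb Ez_t^2\le\sum_v v^2\cdot\frac{2g_{L+1}}v\cdot\frac{\sqrt2}\eta\le\frac{6Nb}\eta.$$
The times $t\le L$ contribute at most $KN^2\le Nb$. Thus $\mathbb E\|M\|^2\le28\tau^2KNb/\eta$, and
$$\mathbb P\big(\|M\|>\tau uK\Gamma/4\big)\le\frac{448\,r_K}{\sqrt\eta\,u}.$$

**Bound the denominator.** Since $\sum_{t\le L}C^t\le2K$, two applications of Cauchy–Schwarz give
$$\mathbb E\Big(\sum_{t\le L}y_t\Big)^2\le\Gamma\sum_{t\le L}g_tC^t\le\sqrt2\,\Gamma KN.$$
The sum has mean $\Gamma$, so Chebyshev's inequality gives $\mathbb P(X<K\Gamma/2)\le4\sqrt2\,r_K\le12r_K/u$.

Outside these four events, (5) has norm at most $\tau u$. Their total probability is at most $478\,r_K/(\sqrt\eta u)$. ∎

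### Proof of the Minimax Lower Bound

By scaling $f$, it suffices to take $\tau=2$. Use the line MDP of Section 6 with levels $0,\dots,L+2$, and let $\mu$ advance with probability $1/C$. Overlap holds with equality, and separation holds because $C^{-1/2}<3/4$. We compare two instances, in which the sign at level $t$ has mean $+\beta_t$ or $-\beta_t$.

**Case $G<4\Gamma$.** For $t\le L+1$, let $p_t=\min(1,C^t/K)$ and $\beta_t=g_tp_t/(4N)$. Let $\beta_{L+2}=0$.

We have $\sum_tg_t^2p_t=N^2$ and $\sum_tp_t\le3$. Hence $\beta_t\le1/4$ and $\sum_t\beta_t\le\sqrt3/4$, so Assumption 4.1 holds with $\bar f=0$.

Level $t\le L+1$ is observed at most $KC^{-t}\le1/p_t$ times in expectation. Each observation contributes KL divergence at most $3\beta_t^2$. The two dataset laws thus have KL divergence at most $3/16$, and total variation distance below $1/2$ by Pinsker's inequality. The two values of $d_*(f)$ are $\pm N/(4G)$, and $N/(4G)\ge r_K/16$.

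**Case $G\ge4\Gamma$.** Let $\beta_{L+2}=1/(L+3)$, and let all other $\beta_t$ vanish. With $\bar f=\pm\beta_{L+2}$, the partial sums in Assumption 4.1 are bounded by $1+(L+2)\beta_{L+2}\le2$.

The datasets can be coupled to agree unless some trajectory reaches level $L+2$. This has probability at most $KC^{-L-2}\le1/2$. Since $\sum_{t\ge L+2}g_t\ge G-2\Gamma\ge G/2$, the two values of $d_*(f)$ are opposite and have size at least $1/(2L+6)$.

It remains to compare this with $r_K$. For $t\le L$,
$$\frac{(L+1)g_t}\Gamma\le\frac{L+1}{t+1}\le L-t+1,\qquad\frac{C^t}K\le2^{t-L}.$$
Also $(L+1)g_{L+1}\le\Gamma$. Therefore $(L+1)^2r_K^2\le1+\sum_{k\ge0}(k+1)^22^{-k}=13$, which gives $1/(2L+6)\ge r_K/24$.

In both cases, the two values differ by at least $r_K/12$ and the laws are within total variation $1/2$. By Le Cam's two-point argument, any estimator errs by at least $r_K/24=\tau r_K/48$, with probability at least $1/4$, on one of the instances. ∎

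## Appendix B: Asymptotic Convergence

Assumption 5.1 holds throughout, and constants may depend on the MDP and $f$. For the analysis, we extend every trajectory to infinite length.

### Proof of the Required Lemmas

**Lemma B.1.** *For each $\epsilon\in(0,1)$ and all sufficiently small $q>0$, there is $a>0$ such that*
$$K\sum_{t\le(1-\epsilon)t_K}\mathbb E(W_t/K)^{1+q}+K\sum_{t\ge(1+\epsilon)t_K}\mathbb E(W_t/K)^{1-q}=O(K^{-a}).$$
*Also $\sum_t\mathbb EW_t^{1-q}<\infty$, so $\sum_tW_t<\infty$ almost surely.*

*Proof.* For $p>0$, let $P^{(p)}(s,s')=\mathbb E_\mu[W_1^p\mathbb 1[S_1=s']\mid S_0=s]$. This matrix has the same support as $P=P^{(1)}$, so it is irreducible. Let $e^{\Lambda(p)}$ be its Perron root. Its positive eigenvector gives $\mathbb EW_t^p\le c_pe^{t\Lambda(p)}$.

The Perron root is simple, so $\Lambda$ is smooth. We have $\Lambda(1)=0$, and first-order perturbation gives
$$\Lambda'(1)=\sum_{s,a}d_\pi(s)\pi(a|s)\log\rho(a|s)=\kappa.$$
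For small $q$, therefore, $0<\Lambda(1+q)<q\kappa/(1-\epsilon)$ and $\Lambda(1-q)<-q\kappa/(1+\epsilon)$. Summing the geometric series proves the claims. ∎

The next lemma uses two published results.

- **Goldie (1991, Theorem 4.1, with exponent one).** Suppose $U\ge0$, $\mathbb EU=1$, $\mathbb E[U\log^+U]<\infty$ and $\mathbb E|Q|<\infty$. Suppose also that $\log U$, given $U>0$, is not supported on any $a\mathbb Z$. If $Y\overset d=Q+UY$, with $Y$ independent of $(Q,U)$, then $v\,\mathbb P(|Y|>v)$ has a finite limit as $v\to\infty$. The limit is positive unless $Q=(1-U)c$ almost surely for some constant $c$.
- **Two-sided key renewal theorem (Athreya et al., 1978).** Let $\Sigma_n$ be a random walk whose steps have mean $m\in(0,\infty)$ and are not supported on any $a\mathbb Z$. If $k$ is directly Riemann integrable on $\mathbb R$, then $\sum_{n\ge0}\mathbb Ek(v-\Sigma_n)\to m^{-1}\int k$ as $v\to\infty$.

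**Lemma B.2.** *Suppose the ratios are non-lattice. Put $f_0=f-d_\pi(f)$ and $Y^i=\sum_tW_t^if_0(S_t^i)$. Then $\sum_{i,t}(W_t^i/K)^2$ is bounded in probability. Moreover, $K^{-1}\sum_iY^i$ converges in law to a Cauchy variable $Z$, whose scale is positive under the conditions in Theorem 5.4.*

*Proof.* **Regenerate at $s_0$.** First start from $s_0$. Let $U=W_{\sigma_0}$ and $Q=\sum_{t<\sigma_0}W_tf_0(S_t)$. Then $Y=Q+UY'$, where $Y'$ is a copy of $Y$ independent of $(Q,U)$. A change of measure and the cycle formula for $d_\pi$ give
$$\mathbb EU=1,\qquad\mathbb EQ=0,\qquad\mathbb E_\pi\log U=\kappa\,\mathbb E_\pi\sigma_0\in(0,\infty).$$

Setting column $s_0$ of $P$ to zero leaves a matrix of spectral radius below one. By continuity, the same holds for $P^{(1+q)}$ with a small $q\le1/2$. Thus $\mathbb E[W_t^{1+q};\sigma_0\ge t]$ decays geometrically. By Minkowski's inequality, $\sum_{t\le\sigma_0}W_t\in L^{1+q}$ from any initial state. Lemma B.1 also gives $\mathbb E|Y|^q<\infty$.

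**Expand the characteristic function.** Let $\varphi(u)=\mathbb Ee^{\mathrm iuY}$ and $\chi(u)=\mathbb E[(1-e^{\mathrm iuQ})\varphi(uU)]$. Then
$$1-\varphi(u)=\chi(u)+\mathbb E[1-\varphi(uU)].\tag{7}$$
For $u>0$, we have $|1-\varphi(u)|\le2u^q\,\mathbb E|Y|^q$. Together with $\mathbb EQ=0$, this gives
$$|\chi(u)|\le2u^{1+q}\big(\mathbb E|Q|^{1+q}+\mathbb E[|Q|U^q]\,\mathbb E|Y|^q\big).$$
Also $|\chi|\le2$. So $k(v)=e^v\chi(e^{-v})$ is continuous and decays exponentially at both ends. It is therefore directly Riemann integrable.

Let $\Pi_n$ be the weight at the $n$th return to $s_0$. Under $\mu$, $\Pi_n\to0$ almost surely by Lemma B.1. Iterating (7) and changing measure gives
$$e^v\big(1-\varphi(e^{-v})\big)=\sum_{n\ge0}\mathbb E_\pi k(v-\log\Pi_n).$$
By the renewal theorem, $(1-\varphi(u))/u$ has a finite limit $c_1-\mathrm ic_2$ as $u\downarrow0$, with $c_1\ge0$.

Now start from $\nu$. Then $Y=Q_0+U_0Y'$, where $(Q_0,U_0)$ comes from the segment up to $\sigma_0$ and $\mathbb EU_0=1$. Apply dominated convergence to the analogue of (7), using $|1-\varphi(u)|\le cu$. The limit becomes $c_1-\mathrm i(c_2+\mathbb EQ_0)$. The characteristic function of $K^{-1}\sum_iY^i$ thus tends to
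$$\exp\big(-c_1|u|+\mathrm i(c_2+\mathbb EQ_0)u\big),$$
which is that of a Cauchy law with scale $c_1$.

**Check that the scale is positive.** Suppose $c_1=0$, and start from $s_0$. The inequality $\mathbb P(|Y|>2/u)\le u^{-1}\int_{-u}^u(1-\varphi)$ gives $v\,\mathbb P(|Y|>v)\to0$. By Goldie's theorem, $Q=(1-U)c$. Then $Y=c$ by telescoping, since $\Pi_n\to0$.

If $Y$ is constant from $s_0$, irreducibility makes it a constant $c(s)$ from every state $s$. Hence $c(s)=f_0(s)+\rho(a|s)c(s')$ on every transition possible under $\mu$. Suppose every action can lead to every state. At a state where $\pi\ne\mu$, the ratio takes two different values, which forces $c\equiv0$. So $f$ is constant.

**Bound the squared weights.** Apply Goldie's theorem with $f_0$ replaced by $1$. Including the initial segment as above, it gives $\mathbb P(\sum_tW_t>v)\le c/v$. Thus some trajectory has $\sum_tW_t>BK$ with probability at most $c/B$, while $\mathbb E\min(\sum_tW_t,BK)^2\le2cBK$. Since $\sum_tW_t^2\le(\sum_tW_t)^2$, Markov's inequality proves boundedness in probability. ∎

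### Proof of the Missing Mass Proposition

Write $X/K=\sum_tg_t\bar W_t$, where $\bar W_t=K^{-1}\sum_iW_t^i$. Split the sum at $(1\pm\epsilon)t_K$.

- For early times, the von Bahr–Esseen inequality gives $\mathbb E|\bar W_t-1|^{1+q}\le4K^{-q}\,\mathbb EW_t^{1+q}=O(K^{-a})$. There are $O(\log K)$ such times, so they contribute $\sum_{t\le(1-\epsilon)t_K}g_t+o_P(1)$.
- For late times, Lemma B.1 and the subadditivity of $v\mapsto v^{1-q}$ show that the contribution is $o_P(1)$.
- The remaining times contribute a nonnegative amount with mean at most $2\epsilon t_K+1$.

Letting $K\to\infty$ and then $\epsilon\downarrow0$ gives
$$\frac X{Kt_K}\ \to\ \int_0^1e^{-xv}\,dv\quad\text{in probability}.\tag{8}$$
Since $t_K/G\to x$, we obtain $\hat m\to1-e^{-x}$.

For state indicators, Assumption 4.1 holds with $\bar f=d_\pi(f)$. Theorem 4.2 and $\|J-\bar f\|\le\tau/G$ then give $\hat d\to d_\pi$. Hence $\hat d_{\rm raw}=\hat m\hat d\to(1-e^{-x})d_\pi$. The ergodic theorem gives $\hat d_\mu\to d_\mu$, and $\lambda\to\infty$ by (4). Substituting into (3) completes the proof. ∎

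### Proof of the Uniqueness Theorem

For the Poisson loss with the mass constraint, $\hat w=\hat d/\hat d_\mu$. This tends to $w_*=d_\pi/d_\mu$ by Proposition 5.2.

Conversely, suppose $\hat w\to w_*$. With probability tending to one, all states are observed and $\hat w$ is positive. Whatever $\Omega$ is, $\hat w$ minimizes the regression loss among models of the same mass. The Lagrange condition says that
$$\Phi''(\hat w(s))\big(\hat w(s)-c_{\mathcal D}(s)\big)$$
does not depend on $s$. By Proposition 5.2, $c_{\mathcal D}\to(1-e^{-x})w_*$. Passing to the limit shows that $w_*(s)\Phi''(w_*(s))$ does not depend on $s$.

In the two-state MDP of Section 6, $w_*=\pi/\mu$. This can take any prescribed values $0<w_0<1<w_1$, by choosing $\mu(1)=(1-w_0)/(w_1-w_0)$. Thus $w\Phi''(w)$ is constant away from $w=1$, and everywhere by continuity. Integrating gives the Poisson loss. ∎

### Proof of the Cauchy Limit

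Let $h$ solve $h-Ph=f_0$ with $\nu(h)=0$. For a function $\psi$, define
$$\zeta_t(\psi)=\rho(A_{t-1}|S_{t-1})\psi(S_t)-P\psi(S_{t-1}).$$
These are martingale differences, linear in $\psi$ and bounded by $c\|\psi\|_\infty$. The proof of Lemma A.1 with $b=\infty$ gives the first identity below. Telescoping, with $W_t\to0$, gives the second:
$$\sum_ty_t(f(S_t)-J)=h_0(S_0)+\sum_{t\ge1}W_{t-1}\zeta_t(g_th_t),$$
$$Y=h(S_0)+\sum_{t\ge1}W_{t-1}\zeta_t(h).$$

**Show that $h_t\to h$ uniformly for $t\le3t_K$.** Put $h^\circ=h-d_\pi(h)$ and $n=T-t$. Then
$$\sum_{j<n}\gamma^jP^jf_0=h^\circ-(1-\gamma)\sum_{1\le j<n}\gamma^{j-1}P^jh^\circ-\gamma^{n-1}P^nh^\circ.$$
Since $d_\pi(h^\circ)=0$, the partial sums of $P^jh^\circ$ are bounded. Under (4), $\gamma\to1$ and $\gamma^n\to0$ uniformly for $t\le3t_K$. So the right side tends uniformly to $h^\circ$.

Taking $t=0$ and averaging over $\nu$ gives $G(J-d_\pi(f))\to\nu(h^\circ)$. Also $G^{-1}\sum_{j<n}\gamma^j\to1$. Hence $h_t\to h^\circ-\nu(h^\circ)=h$.

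**Compare the two martingales.** Put $\psi_t=g_th_t-e^{-x}h$. These functions are uniformly bounded, and $\nu(\psi_0)=0$. The difference
$$E_K=\frac1K\sum_{i,t}y_t^i\big(f(S_t^i)-J\big)-\frac{e^{-x}}K\sum_iY^i$$
is the limit of a mean-zero martingale. Its predictable quadratic variation $V_K$ satisfies
$$V_K\le\frac cK+c\sum_{i,t}(W_t^i/K)^2\,\|\psi_{t+1}\|_\infty^2.$$

Times with $|t-t_K|\ge\epsilon t_K$ contribute $o_P(1)$. This follows from Lemma B.1 and the inequality $(\sum v_j^2)^{p/2}\le\sum v_j^p$, valid for $v_j\ge0$ and $0<p\le2$.

At the other times, $|g_{t+1}-e^{-x}|\le x\epsilon+o(1)$, so $\|\psi_{t+1}\|_\infty\le c\epsilon+o(1)$. The sum of squared weights is bounded in probability by Lemma B.2. As $\epsilon$ is arbitrary, $V_K\to0$ in probability.

Lenglart's inequality gives $\mathbb P(|E_K|>\delta)\le v/\delta^2+\mathbb P(V_K>v)$ for all $\delta,v>0$. Hence $E_K\to0$ in probability.

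By Lemma B.2, the sum in (5), divided by $K$, converges in law to $e^{-x}Z$. Combining this with (8) and Slutsky's theorem,
$$t_K\big(\hat d(f)-J\big)\ \Longrightarrow\ \frac{e^{-x}Z}{\int_0^1e^{-xv}\,dv}=\frac x{e^x-1}\,Z.\qquad∎$$
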